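# The Learning Coefficient and Its Order for Vandermonde Matrix-Type Singularities with Arbitrary Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract:** The marginal likelihood of a singular learning model is governed by the learning coefficient $\lambda$ and its order $\theta$. For Vandermonde matrix-type singularities with several inputs, Aoyagi computed $\lambda$ at the origin for at most four hidden units and degrees $1,1+Q,1+2Q,\dots$. We determine both $\lambda$ and $\theta$ for an arbitrary infinite set of degrees. The formulas hold for all widths above an explicit bound, and for all widths when the number of outputs exceeds the square of the number of inputs. For one output, we also locate the width at which $\lambda$ stops growing linearly, under an explicit condition on the degrees. Finally, we find the scales of the singular values of the weight matrix, and extend the formulas to singular points with non-zero output weights.

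**Keywords:** learning coefficient; order of the pole; singular learning machine; resolution of singularities

## 1. Introduction

Let $x_1,\dots,x_n$ be independent samples from a density $q(x)$ realized by a model $p(x|w)$ with prior $\psi(w)$. Under standard assumptions, Watanabe [2] proved that
$$-\log\int\prod_{i=1}^n\frac{p(x_i|w)}{q(x_i)}\,\psi(w)\,dw=\lambda\log n-(\theta-1)\log\log n+O_p(1),$$
where $\lambda$ is the log canonical threshold of the Kullback function and $\theta$ is its order. The model selection criterion sBIC of Drton and Plummer [3] uses both numbers.

Three-layered neural networks with $N$ inputs, $H$ hidden units and $M$ outputs lead to Vandermonde matrix-type singularities. Aoyagi and Watanabe [4] obtained $(\lambda,\theta)$ for linear units, and Aoyagi [5] obtained them for $N=1$. For general $N$, the papers [7,8] gave bounds and special values, and Aoyagi [1, Theorem 6] computed $\lambda$ at the origin for $H\le4$. Watanabe [9] gave an upper bound for wide tanh networks. Kurumadani [10] gave an upper bound for general analytic activation functions, and observed that it can be strict for linear units.

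This paper extends the theorem of [1] in four ways.

- The width is unbounded.
- The degrees form an arbitrary infinite set. This includes every progression $m+Qn$ with $m,Q\ge1$, and the degrees of swish and GELU.
- The order $\theta$ is determined, together with the scales on which the weights concentrate.
- The output weights at the singular point need not vanish.

For given $N$ and given degrees, finitely many pairs $(M,H)$ remain outside our formula at the origin. Some of these have $H\le4$ and are covered by [1].

Computing thresholds from families of arcs is an idea of Mustață [12] and of Ein, Lazarsfeld and Mustață [13]. The codimension count that we use for arcs of matrices appears in Docampo [14]. Lemma 1 is a Gaussian form of the duality used in Tarry's problem [15]. Theorem 2 is modeled on Castelnuovo's count of the quadrics containing a non-degenerate variety.

Section 2 recalls log canonical thresholds, and Section 3 proves our tools. Section 4 states the main results, and Section 5 concludes. The main results are proved in Appendix A.

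## 2. Log Canonical Threshold

**Definition 1.** Let $f\ge0$ be analytic near $w^*$ with $f(w^*)=0$, and let $U$ be a small ball around $w^*$. The largest pole of $\int_Uf^z\,dw$ is denoted by $-\lambda_{w^*}(f)$, and its order by $\theta_{w^*}(f)$.

For a sum of squares, these numbers depend only on the ideal generated by the squared functions. They are characterized by
$$\int_Ue^{-f/\epsilon^2}dw\asymp\epsilon^{2\lambda}(\log1/\epsilon)^{\theta-1}\qquad(\epsilon\to0).$$

**Theorem 1** (Desingularization [11]; see [2]). *Let $f=\sum f_j^2$ with real polynomials $f_j$. There is a proper birational morphism $\mu$ from a smooth real variety with the following property. At each real point there are algebraic local coordinates $y$ in which the $f_j\circ\mu$ generate a monomial ideal $(y^\kappa)$, and the Jacobian of $\mu$ is a unit times a monomial $y^\nu$. The number $2\lambda_{w^*}$ is the least ratio $(\nu_l+1)/\kappa_l$ at real points over $w^*$, and $\theta_{w^*}$ is the largest number of indices attaining it at one such point.*

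From now on $N\ge2$, and $D$ is an infinite subset of $\mathbb N=\{1,2,\dots\}$. Put $m=\min D$, and let $k'$ denote the successor of $k$ in $D$. Let $A$ have columns $a_1,\dots,a_H\in\mathbb R^M$, and let $b$ have rows $b_1,\dots,b_H\in\mathbb R^N$. We study
$$f(A,b)=\sum_{|I|\in D}\Big\|\sum_{i=1}^Ha_i\,b_i^I\Big\|^2 .$$
The sum is cut off at a degree large enough to generate the whole ideal and to include every degree used below. Let $V$ be the span of the corresponding monomials $x^I$, and $V_k$ its subspace of degree at most $k$. For $P\in V^M$ put
$$\tilde f(P,b)=\sum_{i=1}^H\|P(b_i)\|^2.$$

**Lemma 1.** *The integrals $\int e^{-f/\epsilon^2}dA$ and $\int e^{-\tilde f/\epsilon^2}dP$ over fixed balls around $0$ are comparable, uniformly in $b$ and $\epsilon$. The functions $f$ and $\tilde f$ have the same pair $(\lambda_0,\theta_0)$. This pair governs their Laplace integrals over every bounded neighborhood of the origin.*

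**Proof.** Put $B=(b_i^I)$. Diagonalizing the two quadratic forms shows that the integrals are comparable to the two sides of
$$\det(1+\epsilon^{-2}BB^t)^{-M/2}=\det(1+\epsilon^{-2}B^tB)^{-M/2}.$$
Multiplying $b$ by a non-zero constant changes this determinant by a bounded factor. ∎

## 3. Main Theorems

Put $n_d=\binom{N+d-1}{d}$, with $n_d=0$ for $d<0$, and put $\beta=\max\{1,\lfloor M/4\rfloor\}$. For $k\in D$ define the following sums over $d\in D$, $d\le k$:
$$R_k=\sum n_d,\qquad C_k=\frac MN\sum d\,n_d,\qquad X_k=\sum(n_{d-3}+n_{d-5}+\cdots),$$
$$\Pi_i=\sum\binom{N-i+d}{d},\qquad \pi_i=\Pi_i-\Pi_{i+1}=\sum\binom{N-i+d-1}{d-1}\quad(1\le i\le N).$$
Thus $\Pi_1=R_k$, $\Pi_{N+1}=0$ and $\pi_1\ge\dots\ge\pi_N$.

Let $\mathcal O\supset\mathbb R$ be a discrete valuation ring with uniformizer $t$, valuation $v$ and fraction field $\mathbb K$. A *derivation* means a derivation of $\mathcal O$ that kills $\mathbb R$ and $t$. It acts on polynomials and power series through their coefficients.

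For new variables $z$, let $\mathcal O\langle z\rangle$ be the localization of $\mathcal O[[z]]$ at $(t)$. Rings obtained by repeating this construction are called *extensions*. They are discrete valuation rings with uniformizer $t$, and derivations extend to them.

We write $\operatorname{len}$ for length and $\operatorname{gen}$ for the minimal number of generators. For a module of finite length, $\operatorname{gen}$ equals the dimension of the socle, the submodule killed by $t$. The *invariants* of $\bigoplus\mathcal O/t^{\rho_j}$ are the $\rho_j$ in decreasing order.

A lattice $E$ has *type* $u_1\ge\dots\ge u_N$ relative to a lattice $E_0$ if $E_0$ has a basis $e_j$ such that the $t^{u_j}e_j$ form a basis of $E$. Put
$$|u|=\sum_ju_j,\qquad \operatorname{fl}(u)=\sum_{i<j}(u_i-u_j).$$

**Lemma 2.**

1. *In a module of derivations preserving $E_0$, those that also preserve $E$ have colength at most $\operatorname{fl}(u)$.*
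2. *Let a quotient of $\mathcal O^n$ have invariants $\rho_1,\rho_2,\dots$. Let $x$ be a vector over a larger discrete valuation ring with uniformizer $t$. Suppose that the residues of its coordinates are linearly independent over $\mathcal O/t$. Then dividing further by $x$ leaves the invariants $\rho_2,\rho_3,\dots$.*

**Proof.** (1) Write $\xi e_j=\sum_i\gamma_{ij}e_i$ with $\gamma_{ij}\in\mathcal O$. Then $\xi$ preserves $E$ exactly when $v(\gamma_{ij})\ge u_i-u_j$ for $i<j$. (2) The first coordinate of $x$ in an adapted basis is a unit. ∎

**Definition 2.** A *box* is a vector $\phi\in\mathcal O[[z]]^N$ whose partial derivatives span a submodule of finite colength $\chi(\phi)$ in $\mathcal O\langle z\rangle^N$.

Given a box, let $E$ be the lattice spanned by its non-constant coefficients, and $u$ the type of $E$ relative to $\mathcal O^N$. Let $\delta\ge0$ be the least integer with $t^\delta\phi(0)\in E$. Write
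$$\phi=\phi(0)+\sum_j\hat\phi_j\,t^{u_j}e_j .$$
The residues of $1,\hat\phi_1,\dots,\hat\phi_N$ are linearly independent over $\mathcal O/t$. Let $\rho_1\ge\dots\ge\rho_N$ be the invariants of the cokernel of $d\hat\phi$ over $\mathcal O\langle z\rangle$. Then $\rho_N=0$ and $\chi(\phi)=|u|+|\rho|$.

Let $L$ be the module of polynomials $g$ over $\mathbb K$ with $g(\phi)\in\mathcal O[[z]]$. Let $L^0\subset L$ consist of those for which $g(\phi(0)+x)$ has integral coefficients in a basis of $E$. Their parts of degree at most $d$ are $L_d$ and $L_d^0$. Their images under taking the terms of degree $d$ are $\Gamma_d$ and $\Sigma_d$, respectively.

For $d\in D$, let $\Gamma'_d\subset\Gamma_d$ be the image of $L_d\cap V_{\mathbb K}$, and put $o_d=\operatorname{len}(\Gamma_d/\Gamma_d')$.

**Lemma 3.** *For $d\ge1$ we have $t^{(d-1)\rho_1}L_d\subset L_d^0$. Moreover:*

1. *$o_m\ge\delta$.*
2. *If $\ell\ge1$, $\ell\notin D$ and $\ell+1\in D$, then $o_{\ell+1}\ge N(\delta-\ell\rho_1)$.*
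3. *If $D=\mathbb N$, then $o_1+\dots+o_d\ge d\delta$.*
4. *If $\rho=0$, then $o_d\ge\delta$ for all $d\in D$.*

**Proof.** Linear independence gives $L_1=L_1^0$. By the chain rule, $t^{\rho_1}\partial_xL\subset L$ for every direction $x\in E$. The first claim follows by induction on $d$.

For the rest we may assume $\delta>0$. Then $e=t^\delta\phi(0)$ is primitive in $E$.

(1) Elements of $\Gamma_m'$ are homogeneous members of $L$, so their values at $e$ lie in $t^{m\delta}\mathcal O$. Some element of $\Sigma_m$ takes the value $1$ there.

(2) Let $g\in L_{\ell+1}\cap V_{\mathbb K}$ have part $g_*$ in degree $\ell+1$. Since $\ell\notin D$, the part of degree $\ell$ of $g(\phi(0)+x)$ is $t^{-\delta}\partial_eg_*$. Hence $\partial_eg_*\in t^{\delta-\ell\rho_1}\Sigma_\ell$. On the other hand, $\partial_e\Sigma_{\ell+1}=\Sigma_\ell$, which has rank at least $N$.

(3), (4) Let $t^{-j_d}\mathcal O=\{g(0):g\in L_d\}$. Then $j_0=0$ and $j_d\ge d\delta$, with equality if $\rho=0$. The image of $\{g\in L_d:g(0)=0\}$ contains $\Gamma_d'$ and has colength $j_d-j_{d-1}$ in $\Gamma_d$. ∎

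In particular, $L_d$ is a lattice. It has a basis $g_j$ such that the $g_j(\phi)$ have linearly independent residues. This independence survives field extension, so $L_d$ commutes with extension of $\mathcal O$.

**Theorem 2** (Method of tangent cones). *Every box satisfies*
$$\sum_{d\in D,\,d\le k}\operatorname{len}(\Gamma_d/\Sigma_d)\le\frac{C_k}{M}|\rho|-\sum_i\pi_i\rho_i-X_k\rho_1 .$$

**Proof.** Put $\Psi=(1,\hat\phi)$. Regard $L_d$ as the lattice of forms $g$ of degree $d$ in $N+1$ variables with $g(\Psi)$ integral. Then $L_d^0$ is the lattice of integral forms.

Extend $\mathcal O$ by independent copies $z^{(1)},\dots,z^{(N+1)}$ of $z$, and put $\Psi_i=\Psi(z^{(i)})$. Lemma 2(2), applied to $(\mathcal O/t)^{N+1}$, shows that these vectors form a basis. Let $Y_1,\dots,Y_{N+1}$ be the dual coordinates.

The series $Y_{N+1}(\Psi(z))$ has non-zero residue. Hence $Y_{N+1}g\in L_d$ exactly when $g\in L_{d-1}$. Let $L'$ be the restriction of $L_d$ to $Y_{N+1}=0$. It follows that
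$$\operatorname{len}(\Gamma_d/\Sigma_d)=\operatorname{len}(L_d/L_d^0)-\operatorname{len}(L_{d-1}/L_{d-1}^0)$$
is the colength of the integral forms in $L'$.

Fix $i\le N$. The formal map $(1+z_0)\Psi(z^{(i)}+z)$ passes through $\Psi_i$, and every element of $L_d$ is integral along it. Its tangent lattice $\mathcal T_i$ has a cokernel with invariants $\rho_1,\dots,\rho_N,0$. Let $j_1<\dots<j_N=N+1$ be the indices other than $i$. By Lemma 2(2), $\mathcal T_i$ contains vectors
$$v_l\in t^{\rho_l}\Psi_{j_l}+\sum_{l'<l}\mathcal O\,\Psi_{j_{l'}}\qquad(1\le l\le N).$$
Since $\rho_N=0$, the formal implicit function theorem lets us restrict the map to $Y_{N+1}=0$. The tangent lattice of the restriction contains $v_1,\dots,v_{N-1}$.

For $g\in L'$, the lowest Taylor term of $g$ at $\Psi_i$ is the coefficient $g_i$ of the highest power of $Y_i$. Therefore $g_i(\sum_{l<N}\zeta_lv_l)$ has integral coefficients in $\zeta$. If $\gamma Y^J$ is the lexicographically leading term of $g_i$, triangularity gives
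$$-v(\gamma)\le\sum_{l<N}\rho_lJ_{j_l}.$$

Order the monomials $Y^I$ first by $\max(I_1,I_2)$ and then lexicographically. Let $\gamma Y^I$ be the leading term of $g\in L'$. Apply the last bound with $i=2$ if $I_2>I_1$, and otherwise with the first index $i(I)$ for which $I_i>0$. This gives
$$-v(\gamma)\le\rho_1\min(I_1,I_2)+\sum_{j\ge3,\ j>i(I)}\rho_{j-1}I_j .$$
The colength is at most the sum of these bounds over $|I|=d$. Put $\varepsilon_d=\sum_II_j=dn_d/N=\sum_{l\ge1}n_{d-l}$. Then
$$\sum_I\min(I_1,I_2)=\varepsilon_d-n_{d-1}-n_{d-3}-\cdots,\qquad\sum_{i(I)<j}I_j=\varepsilon_d-\binom{N-j+d}{d-1}.$$
Summing over $d$ completes the proof. ∎

**Lemma 4.** *If $k\ge1+N/\beta$, then $\beta\pi_i\ge\Pi_{i+1}$ for all $i$, and $\beta C_k\ge MR_k$.*

**Proof.** Both claims follow from
$$\sum_{d\in D,\,d\le k}\binom{n+d-1}{d}(\beta d-n)\ge0\qquad(1\le n\le N).$$
Let $j$ be the largest integer below $n/\beta$, so that $j+1\le n$ and $k\ge j+2$. The negative terms have total size at most
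$$\sum_{d=0}^j\binom{n+d-1}d(n-\beta d)=n\binom{n+j}j\frac{n+1-\beta j}{n+1}\le\frac{2\beta n}{n+1}\binom{n+j}j.$$
The term $d=k$ is at least
$$\beta\binom{n+j+1}{j+2}=\beta\binom{n+j}j\frac{n(n+j+1)}{(j+1)(j+2)},$$
which is no smaller. ∎

Now let $P\in V_{\mathcal O}^M$. Assume that $\{\xi P:\xi\text{ a derivation}\}$ has finite colength $\chi(P)$ in $V_{\mathcal O}^M$. This colength does not increase under extension.

A box has *level* $c\ge0$ if $P(\phi)\equiv0\bmod t^c$. A box of level $c$ is *rigid* if $c=0$, or if no extension carries a box $\phi'$ of level $c-1$ with $\chi(\phi')\le\chi(\phi)-\beta$.

For a box of level $c$ put
$$T=\{\xi P:\ \xi E\subset E,\ \xi\phi(0)\in E\}.$$
If $\xi$ preserves $E$, then $\xi\phi(0)\in t^{-\delta}E$. Hence Lemma 2(1) gives
$$\operatorname{len}(V_{\mathcal O}^M/T)\le\chi(P)+\operatorname{fl}(u)+N\delta.\tag{1}$$
For a subspace $U\subset V_{\mathbb K}$, let $\mathcal G(U)$ be the image of $T\cap U^M$ under $g\mapsto g(\phi)\bmod t^c$.

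**Theorem 3** (Sweeping method).

1. *We have $t^{\rho_1}\mathcal G(U)=0$ and $\operatorname{len}\mathcal G(V_k)\le R_k|\rho|$.*
2. *If $\phi$ is rigid, and either $\beta=1$ or $k\ge1+N/\beta$, then $\operatorname{len}\mathcal G(V_k)\le M\sum_i\pi_i\rho_i$.*

**Proof.** Adjoin variables $y_{jl}$, and put $\mathcal O_1=\mathcal O\langle y\rangle$ and $f_j=\sum_ly_{jl}t^{u_l}e_l$. The $f_j$ form a basis of $E\otimes\mathcal O_1$. Let $Y_j$ be the dual coordinates, and $W_i$ the space of polynomials in $Y_i,\dots,Y_N$.

Tensoring $T$ with $\mathcal O_1$ does not change the invariants of $\mathcal G(U)$. By adding multiples of the $\partial/\partial y_{jl}$, we may take the derivations representing its elements to kill every $f_j$.

Work over $\mathcal O'=\mathcal O_1\langle z\rangle$, and put $E'=E\otimes\mathcal O'$. Let $\mathcal D_i$ be the module of derivations with
$$\xi f_j=0\ \text{ for all }j,\qquad\xi\phi\in E',\qquad\xi P\in W_i^M.$$
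Let $\mathcal D_i^0$ consist of those with $\xi\phi\in\sum_{j<i}\mathcal O'f_j$. Put $\Theta\xi=(\xi P)(\phi)\bmod t^c$. Differentiating $P(\phi)$ gives
$$\Theta\xi=-dP(\phi)\,\xi\phi\bmod t^c.\tag{2}$$

*We first show that a rigid box has $\operatorname{gen}\Theta\mathcal D_i^0<\beta$.* Otherwise, choose $\xi_1,\dots,\xi_\beta\in\mathcal D^0_i$ whose images are independent in the socle. Consider the ring homomorphism
$$S=\exp(s_1\xi_1)\cdots\exp(s_\beta\xi_\beta):\mathcal O'\to\mathcal O'[[s]].$$
Write $P=P_1+P_2$, where $P_2$ collects the monomials in $W_i$. The map $S$ fixes the coefficients of $P_1$, and it fixes $Y_j(\phi)$ for $j\ge i$. Hence
$$P(S\phi)=S(P(\phi))-(S-1)(P_2(\phi)).$$
This is divisible by $t^{c-1}$, because each $\xi_l(P_2(\phi))=(\xi_lP)(\phi)$ is. So $\phi'=\exp(\sum_jz_j'\partial_{z_j})S\phi$ is a box over $\mathcal O'$ of level $c-1$.

Put $\mathcal Z=\sum_j\mathcal O'\partial_{z_j}$. The derivatives of $\phi'$ at the origin span $\mathcal Z\phi+\sum_l\mathcal O'\xi_l\phi$. By (2), $\mathcal Z\phi$ has colength at least $\beta$ in this module. Thus $\chi(\phi')\le\chi(\phi)-\beta$, contradicting rigidity.

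*We now count generators.* Since $\Theta\mathcal Z=0$, the module $\Theta\mathcal D_i/\Theta\mathcal D_i^0$ is a subquotient of
$$E'\Big/\Big(\mathcal Z\phi+\sum_{j<i}\mathcal O'f_j\Big).$$
By Lemma 2(2), the latter has invariants $\rho_i,\dots,\rho_N$.

Fix an integer $\tau\ge0$, and put $s=\#\{j:\rho_j>\tau\}$ and $r_i=\operatorname{gen}(t^\tau\Theta\mathcal D_i)$. By (2) we have $\Theta\mathcal D_1^0=0$, so $r_1\le s$. For a rigid box we also have
$$r_i\le(\beta-1)+(s+1-i)\qquad(i\le s+1).$$

Consider the socle of $t^\tau\mathcal G(V_k\cap W_i)$. It lies in the socle of $t^\tau\Theta\mathcal D_i$, so its elements are determined by a fixed set of $r_i$ of their $M$ components. Each component lies in the image of $t^{c-1}(L\cap V_k\cap W_i)$, which has dimension $\Pi_i$. So this socle has dimension at most $r_i\Pi_i$. Passing from $V_k\cap W_i$ to $V_k$ adds at most $M(R_k-\Pi_i)$ generators. Therefore
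$$\operatorname{gen}\,t^\tau\mathcal G(V_k)\le MR_k-(M-r_i)\Pi_i.\tag{3}$$
The length is the sum of the left side over $\tau$. Taking $i=1$ proves part 1.

For part 2 it suffices to find $i$ with $(M-r_i)\Pi_i\ge M\Pi_{s+1}$, since (3) is then at most $M(\pi_1+\dots+\pi_s)$. If $\beta=1$, take $i=s+1$. Otherwise $M\ge4\beta$, and we take $i=s+1-l$ with $l=\min(s,\beta)$. Then $r_i\le2l$, and Lemma 4 gives $\Pi_i\ge(1+l/\beta)\Pi_{s+1}$. Finally, $(M-2l)(1+l/\beta)\ge M$. ∎

## 4. Main Results

### 4.1. Three-Layered Neural Network

Consider $y=\sum_{i=1}^Ha_i\,\sigma(b_i\cdot x)$ with Gaussian noise and a compactly supported input density. Let $\sigma$ be analytic and not a polynomial, with $\sigma(0)=0$. Let $D$ be the set of degrees in its Taylor series.

For the zero true function, the Kullback function near $b=0$ has the same $(\lambda,\theta)$ as $f$, because the Taylor coefficients in $x$ generate the same ideal. The set $D$ consists of the odd numbers for tanh. It is $\mathbb N$ for $e^x-1$, and $\{1,2,4,6,\dots\}$ for swish and GELU.

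### 4.2. Normal Mixture Models

The singularities attached to normal mixtures in [1,6] have $Q=1$. As in the definition of Vandermonde matrix-type singularities in [1], we let the weights $a_i$ vary in a full neighborhood. We do not treat the constraint $a_i\ge0$.

### 4.3. Vandermonde Matrix-Type Singularities

For $D=\{1,1+Q,\dots\}$, the function $f$ defines the singularity $\|A_{M,H}B^{(Q)}_{H,N}\|^2$ of [1].

**Definition 3.** For $k\in D$ and $s=0,\dots,N$, put
$$G_{k,s}(h)=MR_k+(h-C_k)\Big(\frac sk+\frac{N-s}{k'}\Big)-s(N-s)\Big(\frac1k-\frac1{k'}\Big).$$
If $C_k-N+1\le h<C_{k'}-N+1$, put $k(h)=k$ and $G(h)=\min_sG_{k,s}(h)$. If $h<C_m-N+1$, put $G(h)=Nh/m$. The integers
$$C_k+N-2s-1\qquad(k\in D,\ 0\le s\le N-1)$$
are called *corners*.

Put $\ell=0$ if $D=\mathbb N$. Otherwise, let $\ell$ be the least positive integer with $\ell\notin D$ and $\ell+1\in D$. Call $k_0\in D$ *admissible* if
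$$k_0>\ell\qquad\text{and}\qquad MX_{k_0}>(N-1)^2+N\ell.$$
All large elements of $D$ are admissible. For the three sets in Section 4.1, every element $k_0\ge6$ is admissible, because $n_3+n_1\ge N^2+2$.

**Theorem 4.** *The formulas*
$$\lambda_0(f)=\frac{G(H)}2,\qquad\theta_0(f)=\begin{cases}2&\text{if $H$ is a corner},\\1&\text{otherwise}\end{cases}\tag{4}$$
*hold in the following cases.*

**(I)** *$H\ge C_{k_0}+N$ for an admissible $k_0\ge1+N/\beta$.*

**(II)** *$M>N^2$, and $H\ge1$ is arbitrary.*

**(III)** *$M=1$, $1\in D$, the element $k_0=\max(D\cap[1,N])$ is admissible, and $H>h^*$. Here $h^*$ is the unique solution of $G(h)=h$ with $h>C_{k_0}+N-1$.*

*Under the other hypotheses of (III), we have $\lambda_0(f)=H/2$ for $H\le h^*$, and $\theta_0(f)=1$ for $H<h^*$.*

**Example 1.** Let $Q=M=1$ and $N=2$. Case (I) applies with $k_0=4$ to all $H\ge22$. For $H=34,35,36$ we obtain
$$(\lambda_0,\theta_0)=\Big(\frac{49}5,2\Big),\quad\Big(\frac{599}{60},1\Big),\quad\Big(\frac{61}6,2\Big).$$
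At $H=35$ the upper bound of [10] is $10$, so it is not attained.

**Example 2.** Let $Q=M=1$ and $N\ge5$. Case (III) gives $\lambda_0$ for every $H$. In particular, $\lambda_0=H/2$ if and only if $H\le\binom{2N+1}N-N-1$.

The index $s$ has a statistical meaning. Let $u^{k,s}$ be the vector with $s$ entries $1/k$ followed by $N-s$ entries $1/k'$. For $k=k(h)$, let $\Omega_h$ be the convex hull of the $u^{k,s}$ with $G_{k,s}(h)=G(h)$. In the range of (4), it is a segment at a corner and a point otherwise.

**Theorem 5.** *Assume (I), (II) or (III), and $H\ge C_m-N+1$. Draw $(A,b)$ from the density proportional to $e^{-nf}$ on a ball around the origin. Let $\varsigma_1\le\dots\le\varsigma_N$ be the singular values of $b$. As $n\to\infty$, the distance from $(-2\log\varsigma_j/\log n)_j$ to $\Omega_H$ tends to zero in probability.*

Thus, for $H$ near $C_k$, the singular values split into different scales, although the ideal is invariant under rotation of the inputs.

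**Theorem 6.** *Assume (I), (II) or (III). The formulas (4) also hold at the point $(A^*,0)$ under any one of the following conditions, where $k=k(H)$.*

1. *At least $R_k$ columns of $A^*$ vanish.*
2. *All elements of $D$ are odd, $H\ge2MR_k$, and $A^*$ is arbitrary.*
3. *$H<C_m-N+1$, and $A^*$ is arbitrary.*

The inequality $H\ge2MR_{k(H)}$ holds for all large $H$. So for a wide tanh network, the pair $(\lambda,\theta)$ is constant on the whole subspace $b=0$.

Theorem 6 also applies to a true model with $r\ge1$ units. For $D=\{1,1+Q,\dots\}$, Aoyagi [6] (see [1, Theorem 5]) groups the hidden units at a true parameter into clusters of sizes $H_0,\dots,H_{r'}$, with $r'\ge r$. The local coefficient is $Mr'/2$ plus the coefficients, at points with $b=0$, of
$$\|A_{M,H_0}B^{(Q)}_{H_0,N}\|^2,$$
$$\|(A_{M,H_\alpha-1},\mathbf a^{(\alpha)*})B^{(1)}_{H_\alpha,N}\|^2\quad(1\le\alpha\le r),\qquad\|A_{M,H_\alpha-1}B^{(1)}_{H_\alpha-1,N}\|^2\quad(r<\alpha\le r').$$
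Here $\mathbf a^{(\alpha)*}\ne0$ is a fixed column. Write $G^{(Q)}$ for the function $G$ of this set $D$.

**Corollary 1.** *For $M>N^2$, every $Q$, and $1\le r\le H$, the least local coefficient is*
$$\frac{r(M+N)}2+\frac12\min\big\{G^{(Q)}(H-r),\ G^{(1)}(H-r+1)-N\big\}.$$

**Proof.** Letting a non-zero fixed column vary does not change $(\lambda,\theta)$, because an invertible analytic $M\times M$ matrix moves it back. By Lemma 1, each term is at least the coefficient at the origin for the same number of columns. Equality holds when the free columns vanish. This follows from Theorem 6, since $C_k-N+1>R_k$ when $M>N^2$.

The functions $G^{(Q)}$ are concave, vanish at $0$, and equal $N$ at $1$. So merging a cluster with $\alpha>r$ into the cluster $\alpha=1$ does not increase the sum. By concavity, the minimum is attained when all $H-r$ spare units lie in one cluster. ∎

## 5. Conclusions

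We obtained the learning coefficient and its order for arbitrary infinite degree sets, at the origin and at many other singular points. The tangent cone and sweeping methods show that, in the range of (4), the extremal configurations of hidden units fill an ellipsoid centered at the origin.

Two questions are not settled here. For $M\le N^2$, finitely many widths below the bound in (I) remain, unless (III) applies. In (III), we have not determined $\theta$ at the single width $H=h^*$ when $h^*$ is an integer.

## Appendix A

We prove Theorems 4–6. Put $h_0=C_{k_0}+N-1$ in cases (I) and (III), and $h_0=C_m-N+1$ in case (II). In each case $h_0$ is a corner and $h_0\ge N$. In (I) and (III), admissibility forces $k_0\ge3$.

For all degrees involved, $C_{k'}-C_k>2N-2$ and $G_{k,0}=G_{k',N}$. Hence $G$ is concave on $[h_0,\infty)$ and linear between consecutive corners.

In case (I), Lemma 4 gives $G(H)\le G_{k_0,0}(H)<\beta H$.

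In case (III), $R_{k_0}-C_{k_0}\ge N-1$, so $G(h_0)>h_0$. All later slopes are at most $N/k_0'<1$. Thus $h^*$ exists and is unique, and $G(H)<H$ for $H>h^*$.

### Step 1. A linear program

For $u_1\ge\dots\ge u_N\ge0$ put
$$F_h(c,u)=h|u|-\operatorname{fl}(u)+M\sum_{x^I\in V}(c-u\cdot I)_+ .$$
Direct substitution gives $F_h(1,u^{k,s})=G_{k,s}(h)$.

Let $h=C_k+N-2s-1\ge h_0$ be a corner. Starting from the exponents of $V_k$, form a random set $\Lambda$ by two independent operations.

- For at most one $j\in\{1,\dots,s\}$, remove the monomials of degree $k$ in the first $j$ variables. The index $j$ has probability $2\big/\big(M\binom{k+j-1}j\big)$.
- For at most one $j\in\{1,\dots,N-s-1\}$, add the set $\Lambda^+$ of monomials of degree $k'$ in the last $j$ variables. The index $j$ has probability $2\big/\big(M\binom{k'+j-1}j\big)$. If nothing is added, put $\Lambda^+=\emptyset$.

Each operation has total probability less than $1$. In case (II), this total is at most $2(N-1)/M$. In the other cases only degrees $d\ge4$ are affected, and $\sum_{j\ge1}\binom{d+j-1}j^{-1}=1/(d-2)$.

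Each variable has total exponent $\binom{d+j-1}j$ in the monomials of degree $d$ in $j$ variables. Consequently
$$M\,\mathbb E\sum_{I\in\Lambda}u\cdot I=h|u|-\operatorname{fl}(u),\qquad M\,\mathbb E|\Lambda|=G(h),\qquad Mk'\,\mathbb E|\Lambda^+|=(N-s-1)(N-s).\tag{A1}$$
Since $\sum_I(c-u\cdot I)_+\ge\sum_{I\in\Lambda}(c-u\cdot I)$, we obtain $F_h(c,u)\ge cG(h)$.

Equality means that every possible $\Lambda$ contains all $I$ with $u\cdot I<c$ and none with $u\cdot I>c$. This says that $u_j=c/k$ for $j\le s$, that $u_j=c/k'$ for $j\ge s+2$, and that $c/k'\le u_{s+1}\le c/k$. Interpolating between corners, we get for $h\ge h_0$ and $c>0$
$$F_h(c,u)\ge cG(h),\quad\text{with equality exactly when }u\in c\,\Omega_h.\tag{A2}$$

### Step 2. Lower bounds for the integral

For $H\ge N$ write
$$b=\mathsf L\operatorname{diag}(\omega_N,\dots,\omega_1)\,\mathsf U,\qquad P'(x)=P\big((x_N,\dots,x_1)\mathsf U\big).$$
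Here $\mathsf L$ is lower trapezoidal, $\mathsf U$ is upper triangular, and both have unit diagonal. These are birational coordinates, with Jacobian $\pm\prod_j\omega_j^{H-N-2+2j}$.

For $u\in\Omega_H$, consider the region where the entries of $\mathsf L$ and $\mathsf U$ are at most $1$ in absolute value and
$$\epsilon^{u_j}/2\le|\omega_j|\le\epsilon^{u_j},\qquad\|P'_I\|\le\epsilon^{(1-u\cdot I)_+}.$$
On this region $\tilde f=O(\epsilon^2)$, and its volume is comparable to $\epsilon^{F_H(1,u)}=\epsilon^{G(H)}$. At a corner, the segment $\Omega_H$ supplies on the order of $\log(1/\epsilon)$ disjoint regions.

So $2\lambda_0\le G(H)$ for $H\ge h_0$, and equality at a corner forces $\theta_0\ge2$. For every $H$, the regions $\|b\|\le\epsilon^{1/m}$ and $\|A\|\le\epsilon$ give $2\lambda_0\le\min\{NH/m,MH\}$.

### Step 3. The inequality for boxes

Let $\phi$ have level $c$, and assume that it is rigid in cases (I) and (III). We claim that
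$$\chi(P)+h\,\chi(\phi)\ge c\,G(h)\qquad(h\ge h_0).\tag{A3}$$
We also claim that equality forces $\rho=0$ and $\delta=0$, provided that $h>h_0$ or that we are in case (II).

First let $h$ be a corner. Let $U$ be spanned by the monomials of $\Lambda$ in the coordinates dual to the $e_j$. For lattices write $[X:Y]=\operatorname{len}(X/X\cap Y)-\operatorname{len}(Y/X\cap Y)$. The kernel of $T\cap U^M\to\mathcal G(U)$ lies in $t^c(L\cap U)^M$. Hence
$$\operatorname{len}(V_{\mathcal O}^M/T)\ge[U_{\mathcal O}^M:T\cap U^M]\ge Mc|\Lambda|-M[L\cap U:U_{\mathcal O}]-\operatorname{len}\mathcal G(U).$$
Filtering by degree and using Lemma 3, we get
$$[L\cap U:U_{\mathcal O}]\le\sum_{I\in\Lambda}u\cdot I+\sum_{d\le k}\operatorname{len}(\Gamma_d/\Sigma_d)+|\Lambda^+|(k'-1)\rho_1-\sum_{V_d\subset U}o_d,$$
where $d$ runs through $D$. Theorem 3(1) gives
$$\operatorname{len}\mathcal G(U)\le\operatorname{len}\mathcal G(V_k)+M|\Lambda^+|\rho_1.$$
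Theorems 2 and 3 give
$$M\sum_{d\le k}\operatorname{len}(\Gamma_d/\Sigma_d)+\operatorname{len}\mathcal G(V_k)\le C_k|\rho|-\Delta\rho_1.$$
Here $\Delta=MX_k$ in cases (I) and (III). In case (II) we may take $\Delta=M-N$, by Theorem 3(1), Chebyshev's inequality $\sum\pi_i\rho_i\ge R_k|\rho|/N$, and $R_k\ge N$.

Put $j=N-s-1$, so that $C_k-h=N-1-2j$. We have $\rho_1\le|\rho|\le(N-1)\rho_1$. Checking both endpoints gives
$$(N-1-2j)|\rho|+j(j+1)\rho_1\le(N-1)^2\rho_1 .$$
Now take expectations and use (1) and (A1). The result is
$$\chi(P)+h\chi(\phi)-cG(h)\ \ge\ \big(\Delta-(N-1)^2\big)\rho_1+M\,\mathbb E\sum_{V_d\subset U}o_d-N\delta .$$

In case (II), $\Delta>(N-1)^2$. By Lemma 3(1), the last two terms sum to at least $(M-3N+2)\delta$, and $M-3N+2>0$.

In cases (I) and (III), $U$ always contains $V_{k_0}$. Lemma 3(2), or Lemma 3(3) together with $Mk_0\ge N$, gives
$$M\sum_{d\le k_0}o_d\ge N\delta-N\ell\rho_1 .$$
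Admissibility then yields (A3), and equality forces $\rho=0$. If $h>h_0$, then $U\supset V_{k_0'}$ with positive probability, and Lemma 3(4) forces $\delta=0$.

Both claims extend to all $h$ by linear interpolation between corners.

### Step 4. The value of $\lambda_0$

Apply Theorem 1 to $\tilde f$. At a real point, suppose that $y_1,\dots,y_p$ attain the ratio $2\lambda_0$. Choose positive integers $\alpha_1,\dots,\alpha_p$, and put $\alpha_l=0$ for $l>p$. Substitute
$$y_l=\eta_lt^{\alpha_l},\qquad\mathcal O=(\operatorname{Frac}\mathbb R[[\eta]])[[t]].$$
Then $P$ and $b$ have entries in $\mathcal O$, and $P(b_i)\equiv0\bmod t^c$ with $c=\sum\alpha_l\kappa_l$. The Jacobian $\partial(P,b)/\partial\eta$ has valuation $\sum\alpha_l(\nu_l+1)=2\lambda_0c$.

Filter $\bigoplus\mathcal O\,\partial/\partial\eta_l$ by the successive conditions $\xi P=0$, $\xi b_1=0$, and so on. This writes $2\lambda_0c$ as a sum of colengths. The first is at least $\chi(P)$. The others are the colengths of the lattices
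$$\{\xi b_i:\ \xi P=0,\ \xi b_1=\dots=\xi b_{i-1}=0\}\subset\mathcal O^N.$$
Choose $\xi_1,\dots,\xi_N$ giving a basis of the $i$th lattice. They kill $P$, so
$$\phi_i=\exp(z_1\xi_1)\cdots\exp(z_N\xi_N)\,b_i$$
is a box of level $c$. Its derivatives at the origin span that lattice. Hence
$$\chi(P)+\sum_{i=1}^H\chi(\phi_i)\le2\lambda_0c.\tag{A4}$$

In cases (I) and (III), a box that is not rigid can be replaced by one whose level is lower by $1$ and whose $\chi$ is lower by at least $\beta$. Repeating this, we reach a rigid box of some level $c_i\le c$. In case (II) put $c_i=c$. By (A3),
$$\chi(P)+h\chi(\phi_i)\ge c_iG(h)+(c-c_i)\beta h\qquad(h\ge h_0).\tag{A5}$$
Suppose that $H\ge h_0$ satisfies (I), (II) or (III). Averaging (A5) over $i$ with $h=H$, and using (A4), gives $2\lambda_0\ge G(H)$. By Step 2, equality holds.

Two ranges remain: $H<h_1:=h_0$ in case (II), and $H\le h_1:=h^*$ in case (III). Using (A5) at $h_1$ gives
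$$2\lambda_0c\ge\Big(1-\frac H{h_1}\Big)\chi(P)+cH\,\frac{G(h_1)}{h_1}.\tag{A6}$$
The ratio $G(h_1)/h_1$ equals $N/m$ in the first range and $1$ in the second. This again matches Step 2.

### Step 5. The order

*Suppose first that $H<h_1$.* Take $p=\theta_0$. By (A6), $\chi(P)=0$, so the residues of the coefficients of $P$ are algebraically independent over $\mathbb R$. Hence the stratum $y_1=\dots=y_p=0$ contains real points at which $P$ avoids any given proper algebraic subset.

In case (III), a generic $P$ has a smooth zero set, by Bertini's theorem and $1\in D$. Then $\tilde f$ is locally a sum of squares of $H$ coordinates.

In case (II), neither a generic $P$ nor its part of degree $m$ has a zero other than the origin. Then $\tilde f\asymp\|b\|^{2m}$ locally.

In both cases the local coefficient is $\lambda_0$ and the local order is $1$. Therefore $p=1$.

*Now suppose that $H\ge h_0$ satisfies (I), (II) or (III).* Equality holds in (A4), and in (A5) for every $i$, with $c_i=c$. By Step 3, each $\phi_i$ has $\rho=0$ and $\delta=0$. Thus $b_i$ lies in the lattice $E_i$ of $\phi_i$, and all the $E_i$ have the same colength in $\mathcal O^N$.

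Let $\mathcal L_i$ consist of the elements of $V_{\mathcal O}^M$ whose coefficients in a basis of $E_i$ are divisible by $t^c$. Then $P\in\mathcal L_i$. By Theorem 3(1), the module $T_i$ attached to $\phi_i$ also lies in $\mathcal L_i$.

Let $u$ be the type of $E_i$. The colength of $\mathcal L_i$ is $M\sum(c-u\cdot I)_+$, so (1) gives
$$cG(H)=\chi(P)+H|u|\ge F_H(c,u)+\operatorname{len}(\mathcal L_i/T_i).$$
By (A2), $T_i=\mathcal L_i$ and $u\in c\,\Omega_H$. In particular $u_1\le c/k$, where $k=k(H)$.

*All the $E_i$ coincide.* Let $\gamma$ be the type of $E_i$ relative to $E_1$, so that $\sum\gamma_j=0$. Lemma 2(1) gives
$$\operatorname{len}(\mathcal L_1/\mathcal L_1\cap\mathcal L_i)\le\operatorname{fl}(\gamma)\le(N-1)\sum_j|\gamma_j|.$$
Since $u_1\le c/k$, the part of degree $k$ alone contributes $\frac M2\sum_{|I|=k}|\gamma\cdot I|$ to the left side.

In case (II), the monomials $x_j^k$ make this at least $\frac M2\sum|\gamma_j|$. In the other cases $k\ge3$, and the monomials $x_j^{k-1}x_l$ make it at least $N\sum|\gamma_j|$, because $\sum_l|(k-1)\gamma_j+\gamma_l|\ge N(k-1)|\gamma_j|$. Hence $\gamma=0$.

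*The valuation is monomial.* Apply Gaussian elimination with full pivoting to $b$. After permuting rows and columns, this gives the coordinates of Step 2, with $\mathsf L$ and $\mathsf U$ integral and $u_j^*=v(\omega_j)$ non-increasing. The rows of $b$ span a sublattice of $E_1$, so $v(P'_I)\ge(c-u^*\cdot I)_+$.

Divide each coordinate by the power of $t$ given by these bounds. The resulting functions lie in $\mathcal O$. Their Jacobian with respect to $\eta$ has valuation $cG(H)-F_H(c,u^*)$, which must therefore be non-negative. By (A2) it is zero, and
$$u^*\in c\,\Omega_H.\tag{A7}$$
So the residues of these functions are algebraically independent, and $v$ is a monomial valuation in the coordinates of Step 2. Its restriction to $\mathbb R(P,b)$ is determined by $c$, $u^*$ and the permutations.

Take $p=\theta_0$, and let $\alpha$ range over $\{1,\dots,n\}^p$. The $y_l$ are rational functions, so we obtain $n^p$ distinct valuations, each with $c=O(n)$. By (A7), the number of possible integer data $(c,u^*)$ is $O(n^2)$ at a corner and $O(n)$ otherwise. Together with Step 2, this proves Theorem 4. ∎

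### Step 6. Proof of Theorem 5

By Lemma 1 we may use $\tilde f$ in place of $f$. Choose the resolution so that it also makes the ideals of minors of $b$ monomial. On each chart, $\varsigma_j\asymp\prod_l|y_l|^{e_{jl}}$ for some integers $e_{jl}$.

Call an index $l$ minimal if $(\nu_l+1)/\kappa_l=2\lambda_0$. For such an index, (A7) with $p=1$ gives $(e_{jl}/\kappa_l)_j\in\Omega_H$.

Fix $\varepsilon>0$. Consider the part of a chart where $|y_l|\le n^{-\varepsilon}$ for some non-minimal $l$, or where $|y^\kappa|$ lies outside $[n^{-1/2-\varepsilon},n^{-1/2+\varepsilon}]$. It contributes $O(n^{-\lambda_0-\varepsilon'})$ to the Laplace integral, for some $\varepsilon'>0$.

On the rest of the chart, $(-2\log\varsigma_j/\log n)_j$ is within $O(\varepsilon)+o(1)$ of a convex combination of the vectors $(e_{jl}/\kappa_l)_j$ with $l$ minimal. Since $\Omega_H$ is convex, the theorem follows. ∎

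### Step 7. Proof of Theorem 6

Lemma 1 bounds the Laplace integral near $(A^*,0)$ from above, so it remains to bound it from below. Under condition 3, the region $\|b\|\le\epsilon^{1/m}$ suffices.

Otherwise put $\Phi(A,b)=(\sum_ia_ib_i^I)_{x^I\in V_k}$. We find a real zero of $\Phi$, with $A$ arbitrarily close to $A^*$, at which $b$ has rank $N$ and $\Phi$ is a submersion.

Under condition 1, take $A=A^*$. Put $b_i=0$ where $a_i^*\ne0$, and choose the other $b_i$ generically.

Under condition 2, the map $\Phi(A,\cdot)$ is odd. By the Borsuk–Ulam theorem, its zero set meets every linear subspace of dimension $MR_k+1$ on every sphere around the origin. So the real zero set of $\Phi$ over any neighborhood of $A^*$ has codimension at most $MR_k$.

At a point where $\Phi$ is not a submersion, some non-zero element of $V_k$ vanishes at every $b_i$. This condition has codimension at least $H-R_k+1>MR_k$. The condition $\operatorname{rank}b<N$ has codimension $H-N+1>MR_k$. Hence the required zero exists.

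After reordering the units and acting by $GL_N$, we may assume that the first $N$ rows of this $b$ form the identity matrix. The $GL_N$-orbit lies in the zero set of $\Phi$. Hence $\Phi$ remains a submersion as a function of $(A,\mathsf L)$.

In the coordinates of Step 2, with each row $\mathsf L_i$ read from right to left,
$$f\asymp\sum_I\omega^{2I}\Big\|\sum_ia_i\mathsf L_i^I\Big\|^2.$$
Let $u\in\Omega_H$. Near the chosen zero, the conditions $\|\sum_ia_i\mathsf L_i^I\|\le\epsilon^{1-u\cdot I}$ for $x^I\in V_k$ define a set of volume comparable to $\epsilon^{M\sum(1-u\cdot I)_+}$. Restricting $\omega$ and $\mathsf U$ as in Step 2 gives the same lower bound as there, including the logarithm at a corner. ∎
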